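\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Proj}{\Pi_{\mathcal D}}
\newcommand{\avg}{\frac1M\sum_{i=1}^M}

\title{\bfseries LCG: Lifted Clipped Gossip and the\\ Communication Price of Update Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods such as NBCLT confine their updates to a non-Euclidean norm ball, but they communicate by gossip designed for the Euclidean norm. We determine how many rounds the choice of ball costs. Consider nonconvex objectives that are smooth in the Schatten-$p$ norm, $2\le p\le\infty$, on matrices with $r$ rows. On $M$ nodes with spectral gap $\gamma$, the slowdown relative to a central server is $\mathcal O(\min\{p,\log 2r,\log M\}/\sqrt\gamma)$. For sufficiently wide matrices this is optimal in the worst case, even among randomized algorithms with local steps and unlimited messages. The upper bound uses LCG (\textbf{L}ifted \textbf{C}lipped \textbf{G}ossip), which gossips complex powers of the inputs and clips the result to a norm ball. LCG approximates a mean in $\mathcal O(p/\sqrt\gamma)$ rounds, whereas every linear protocol can require a larger power of $1/\gamma$ when $p>2$, for example $\gamma^{-3/5}$ at $p=4$. For the spectral norm with $r\ge M^{\Omega(1)}$, the optimal slowdown on every connected graph is its mean distance, up to constants.
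\end{abstract}

\section{Introduction}
\label{sec:intro}
Large models are often trained on many machines. In decentralized learning (DL), these machines exchange messages only along the edges of a network~\cite{lian}. Node $i\in[M]$ has oracle access to a function $f_i$, and the nodes seek a stationary point of
\begin{equation}
F(x):=\avg f_i(x).
\end{equation}

Two design choices govern the cost of this task. The first is the network, usually summarized by the spectral gap $\gamma$ of a mixing matrix. The second is the norm that limits each update, such as the spectral norm in Muon~\cite{muon,scion}. The NBCLT framework of Pan, Yang, and Yang~\cite{nbclt} leaves both choices open: it clips local updates to an arbitrary norm ball, and it mixes either by static gossip or by a finite-time consensus (FTC) schedule. Its complexity statements treat the network and the norm as fixed constants.

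\begin{table}[tbp]
\centering\small
\caption{Network dependence of the $\epsilon^{-2}$ term in nonconvex DL with exact gradients. The NBCLT and DeMuon entries are read off from their convergence bounds. NBCLT uses no problem parameters; the other entries are tuned. Our lower bounds require sufficiently wide matrices.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Method & Geometry & Network factor & Matching lower bound\\
\midrule
\textbf{LCG-DL (ours)} & Schatten-$p$ & $\gamma^{-1/2}\min\{p,\log2r,\log M\}$ & worst-case graph\\
\textbf{Theorem~\ref{thm:every} (ours)} & spectral, $r\ge M^{\Omega(1)}$ & mean distance & every graph\\
NBCLT-DL~\cite{nbclt} & any norm & $\gamma^{-4}$ & --\\
DeMuon~\cite{demuon} & spectral & $\gamma^{-2}\log^2M$ & --\\
Accelerated gossip~\cite{sunhong,ludesa,yuan} & Euclidean & $\gamma^{-1/2}$, up to logarithms & worst-case graph\\
\bottomrule
\end{tabular}
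\end{table}

With a server, $\mathcal O(L\Delta_F/\epsilon^2)$ rounds suffice in every norm, where $L$ is the smoothness constant in that norm and $\Delta_F$ is the initial gap. On a network, the Euclidean worst case is slower by a factor $\gamma^{-1/2}$, which Chebyshev gossip attains~\cite{scaman,sunhong,ludesa,yuan}. If only $F$ is assumed smooth, the factor is the diameter~\cite{tyurin}. For matrix geometries, DeMuon~\cite{demuon} and SUDA-Muon~\cite{suda} give decentralized upper bounds, and oracle lower bounds are available for a single machine~\cite{zhanglin}. We know of no communication lower bound for general networks that depends on the norm. Our first question is therefore:
\begin{quote}
\textit{How many additional communication rounds does a non-Euclidean update geometry cost on a network?}
\end{quote}

The second question concerns where the nonlinearity belongs. NBCLT clips the updates and leaves the communication linear. Chebyshev acceleration of linear gossip rests on the spectral theorem, which controls Euclidean errors only. Converting those errors to another norm brings in the dimension or the network size. This suggests asking:
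\begin{quote}
\textit{Can clipping inside the communication step achieve something that linear gossip cannot?}
\end{quote}

We answer both questions (Table~\ref{tab:comparison}).
\begin{itemize}
\item LCG approximates the mean of bounded matrices in the Schatten-$p$ norm, or its dual, in $\mathcal O(p/\sqrt\gamma)$ rounds with $\mathcal O(p)$ matrices per message. Neither count depends on the dimension or on $M$. For each fixed $p>2$, every linear protocol on the hypercube needs a larger power of $1/\gamma$.
\item The resulting optimizer, LCG-DL, has slowdown $\mathcal O(\min\{p,\log2r,\log M\}/\sqrt\gamma)$ with no bound on heterogeneity. We prove a matching lower bound for all randomized algorithms.
\item For the spectral norm on large matrices, we obtain the optimal round complexity on every connected graph. We also show that known FTC schedules are optimal for this geometry among all schedules of the same degree. In the Euclidean norm, a static expander is faster by a factor $\log M$.
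\end{itemize}

The closest mathematical precedent is the theory of nonlinear spectral gaps~\cite{matousek,delaat,naor}, where factors of $p$ and of the logarithm of the dimension also arise. Those results bound how far a graph can spread out in a normed space; we need a local protocol that recovers a mean. Our lift samples the analytic family from the Riesz--Thorin proof, which Daher~\cite{daher} used to map between unit spheres. Representing a distribution by the mean of a feature map is the idea behind kernel mean embeddings~\cite{smola}. Other borrowed tools are credited where they are used.

\section{Preliminaries: Update Geometry on a Network}
\label{sec:prelim}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_*$. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm. As in~\cite{nbclt}, let $\|v\|\le\rho\|v\|_2$ and $\|v\|_2\le\bar\rho\|v\|$, and let $\Proj$ be Euclidean projection onto $\mathcal D=\{\Delta:\|\Delta\|\le\eta\}$. The Schatten norm $\|\cdot\|_{S_p}$ on $\R^{r\times r'}$, $r\le r'$, is the $\ell_p$ norm of the singular values. Its dual is $\|\cdot\|_{S_{p'}}$, where $1/p+1/p'=1$. Logarithms are to base two unless indicated.

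\subsection{A Quadratic Example}
Take $f_i(x)=x_i^2/2$ on $\R^M$. Each $f_i$ is $1$-smooth for both $\ell_2$ and $\ell_\infty$, and its gradient at $\mathbf 1$ is $e_i$. The average of any $k$ of these gradients is within $k^{-1/2}$ of $\nabla F(\mathbf 1)$ in $\ell_2$. In $\ell_1$, the dual of $\ell_\infty$, every linear combination of $k$ of them has error at least $1-k/M$. A small neighborhood is thus informative in the first geometry, while the second requires hearing from most of the network.

\subsection{Channels of a Norm}
\label{subsec:channels}
The example works because the dual norm adds up separate contributions. We say that the norm has \emph{$b$ channels of width $w$} if there are linear maps $Q_1,\dots,Q_b:\R^d\to\R^w$ with
\begin{equation}
\label{eq:channels}
\frac12\sum_{c=1}^b\|y_c\|_2\le\Big\|\sum_{c=1}^bQ_c^\top y_c\Big\|_*\le\sum_{c=1}^b\|y_c\|_2
\qquad\text{for all }y_1,\dots,y_b\in\R^w.
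\end{equation}
By duality, $\|Q_cx\|_2\le\|x\|$.

The Schatten-$p$ norm has $b$ channels whenever $b\le\min\{r,2^p\}$ and $r'\ge bw$. To see this, let $Q_c$ read row $c$ on the $c$th group of $w$ columns. The singular values of $\sum_cQ_c^\top y_c$ are then the numbers $\|y_c\|_2$, and their $\ell_{p'}$ norm is at least $b^{-1/p}$ times their sum. The same construction applies to the layer-wise maximum of spectral norms considered in~\cite{nbclt}. If its layers are wide and have $r$ rows in total, that norm has $r$ channels and $\rho\bar\rho=\sqrt r$.

\subsection{Communication Model}
The network is a connected graph on $M\ge2$ nodes, with diameter $D$ and mean distance $\bar d:=M^{-2}\sum_{i,j}\dist(i,j)$. In a round, each node makes up to $K$ adaptive oracle queries and then sends arbitrary messages to its neighbors. Algorithms may know the network and all problem constants, and may share randomness. After $T$ rounds, a designated node outputs $\hat x$. The algorithm \emph{succeeds} if $\E\|\nabla F(\hat x)\|_*\le\epsilon$ on every admissible instance.

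A mixing matrix $W$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. Put $J=\mathbf 1\mathbf 1^\top/M$, $\lambda=\|W-J\|_{\rm op}<1$, and $\gamma=1-\lambda$. Let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$. The matrix $P_R:=\mathsf T_R(W/\lambda)/\mathsf T_R(1/\lambda)$ can be applied in $R$ rounds; if $\lambda=0$, take $P_R=W$. Since $\mathsf T_R(1/\lambda)\ge\frac12(1+\sqrt\gamma)^R$,
\begin{equation}
\label{eq:cheb}
\|P_R-J\|_{\rm op}\le2^{1-R\sqrt\gamma}.
\end{equation}

\section{LCG Framework}
\label{sec:framework}
For an integer $k\ge0$, a \emph{level-$k$ averager} for a norm is a deterministic protocol with the following guarantee. If the nodes hold inputs $v_i$ in the unit ball, they produce outputs $y_i$ in the unit ball with
\begin{equation}
\label{eq:averager}
\avg\|y_i-\bar v\|\le4^{-k},\qquad \bar v:=\avg v_i.
\end{equation}
We first build averagers and then use them to optimize.

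\subsection{Communication Design}
Let $2\le p<\infty$ and $q\in\{p,p'\}$. Algorithm~\ref{alg:lcg} averages in the Schatten-$q$ norm by placing Chebyshev gossip between two nonlinear maps.

\paragraph{Lift.}
For an integer $\nu\ge1$, set
\begin{equation}
\label{eq:nodes}
s_j:=\frac12+\frac{2\ii}{\pi}\operatorname{artanh}\frac{j}{2\nu},\qquad j=1,\dots,\nu.
\end{equation}
For a matrix $v$ with $\|v\|_{S_q}\le1$ and compact SVD $U\Sigma V^\top$, define
\[
v[s]:=U\Sigma^{qs}V^\top,\qquad \Phi(v):=\big(v[s_1],\dots,v[s_\nu]\big).
\]
Since $\operatorname{Re}s_j=1/2$, we have $\|v[s_j]\|_2^2=\|v\|_{S_q}^q\le1$. The lifted data are therefore bounded in the norm that gossip contracts.

\paragraph{Clipping and read-out.}
Let
\[
\mathcal K:=\operatorname{conv}\{(v,\Phi(v)):\|v\|_{S_q}\le1\},\qquad
\mathcal C:=\{Y:(y,Y)\in\mathcal K\text{ for some }y\}.
\]
The map $\Phi$ is odd and continuous, because $\operatorname{sgn}(t)|t|^{qs_j}$ is a uniform limit of odd polynomials on $[-1,1]$. Hence $\mathcal K$ is compact, and $\mathcal C$ is a norm ball in its real span. Each node clips its gossiped message to $\mathcal C$. It then reports the mean of a distribution whose mean lift equals the clipped message. Lemma~\ref{lem:stable} shows that all such distributions have nearly the same mean.

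\begin{algorithm}[H]
\caption{LCG at level $k$}
\label{alg:lcg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Matrices $v_i$ with $\|v_i\|_{S_q}\le1$. Set $\nu=\lceil4p(k+1)\rceil$ and $R=\lceil6\nu/\sqrt\gamma\rceil$.
\STATE \textbf{Lift and gossip:} $Y_i\leftarrow\sum_j(P_R)_{ij}\Phi(v_j)$.
\STATE \textbf{Clip:} $\hat Y_i\leftarrow$ Euclidean projection of $Y_i$ onto $\mathcal C$.
\STATE \textbf{Output:} The matrix $y_i$ of least Frobenius norm with $(y_i,\hat Y_i)\in\mathcal K$.
\end{algorithmic}
\end{algorithm}

\subsection{LCG-DL}
LCG does not preserve the network average, so its errors would accumulate in the usual tracking recursion. We prevent this with the binary-tree summation used in continual counting~\cite{dwork}. For $t\ge1$, let $2^{k(t)}$ be the largest power of two dividing $t$, and put $t^-:=t-2^{k(t)}$. The state at step $t$ is rebuilt from the state at step $t^-$. Long increments need more accuracy, but they occur rarely.

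In Algorithm~\ref{alg:dl}, $\mathcal A_k$ and $\mathcal A_k^*$ are level-$k$ averagers for $\|\cdot\|$ and $\|\cdot\|_*$, and $\rad(v):=v/\max\{1,\|v\|_*\}$.

\begin{algorithm}[H]
\caption{LCG-DL}
\label{alg:dl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Steps $N$, local batch $K$, radius $\eta$, gain $\alpha=\bar\rho^2/(2L)$. Below, $c_i^t$ is the mean of $K$ fresh stochastic gradients of $f_i$ at $x_i^t$.
\STATE \textbf{Initialize:} $x_i^0=0$, $m_i^0=M^{-1}\sum_jc_j^0$ by exact tree averaging, and $\Delta_i^0=\Proj(-\alpha m_i^0)$.
\FOR{$t=1,\dots,N-1$}
\STATE Set $k=k(t)$ and $a=2^k\eta$.
\STATE Mix models: $x_i^t\leftarrow x_i^{t^-}+a\,\big[\mathcal A_k\big((a^{-1}\sum_{s=t^-}^{t-1}\Delta_j^s)_{j\in[M]}\big)\big]_i$.
\STATE Update tracker: $m_i^t\leftarrow m_i^{t^-}+2La\,\big[\mathcal A_k^*\big((\rad((c_j^t-c_j^{t^-})/(2La)))_{j\in[M]}\big)\big]_i$.
\STATE Clip: $\Delta_i^t\leftarrow\Proj(-\alpha m_i^t)$.
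\ENDFOR
\STATE Draw $t$ uniformly from $\{0,\dots,N-1\}$. Output $z^t:=M^{-1}\sum_i\sum_{s<t}\Delta_i^s$ by exact tree averaging.
\end{algorithmic}
\end{algorithm}

\section{Convergence Guarantees}
\label{sec:convergence}
An instance is admissible if it satisfies the following assumptions. None of them limits heterogeneity.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$.
\end{assumption}
\begin{assumption}[Stochastic gradients]
Given the past, each gradient query is unbiased and has mean squared Euclidean error at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Initial gap]
We have $F(0)-\inf F\le\Delta_F$.
\end{assumption}

Euclidean $L_2$-smoothness, as assumed in~\cite{nbclt}, implies Assumption~\ref{as:smooth} with $L=\bar\rho^2L_2$. We measure slowdown against the server benchmark $T_0:=L\Delta_F/\epsilon^2$, and assume $T_0\ge1$. The upper bounds use a local batch $K\ge\max\{1,(\bar\rho\sigma/(L\eta))^2\}$. On a fixed network this requires $K=\mathcal O(\epsilon^{-2})$, the local-computation regime of~\cite{nbclt}. The lower bounds hold even if the oracle returns exact values and gradients. Hidden constants are universal unless stated otherwise.

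\subsection{Convergence of LCG and LCG-DL}

\begin{theorem}[Dimension-free accelerated averaging]
\label{thm:lcg}
Let $2\le p<\infty$ and $q\in\{p,p'\}$. Algorithm~\ref{alg:lcg} is a level-$k$ averager for the Schatten-$q$ norm. It uses $\mathcal O(p(k+1)/\sqrt\gamma)$ rounds, and each message consists of $\lceil4p(k+1)\rceil$ complex matrices.
\end{theorem}

\begin{theorem}[Convergence of LCG-DL]
\label{thm:dl}
Define
\[
\Gamma:=\begin{cases}
\min\{p,\log2r,\log M\}&\text{for the Schatten-$p$ norm, }2\le p\le\infty,\\
\min\{\log(2\rho\bar\rho),\log M\}&\text{for any other norm.}
\end{cases}
\]
With $\eta=\epsilon/(38L)$, $N=\lceil76T_0\rceil$, and the averagers specified in Appendix~\ref{app:dl}, Algorithm~\ref{alg:dl} succeeds in
\[
\mathcal O\Big(D+\frac{\Gamma}{\sqrt\gamma}\cdot\frac{L\Delta_F}{\epsilon^2}\Big)\quad\text{rounds.}
\]
\end{theorem}

The logarithmic entries of $\Gamma$ come from running linear Chebyshev gossip to higher accuracy. The entry $p$ comes from LCG. When LCG is used, each edge carries $\mathcal O(p^2T_0/\sqrt\gamma)$ matrices over the whole run, a count that is also independent of $r$ and $M$.

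\subsection{Effect of Linear Communication}
A \emph{linear $R$-round protocol} has outputs $y_i=\sum_jP_{ij}v_j$, where the $P_{ij}$ are fixed linear maps and $P_{ij}=0$ whenever $\dist(i,j)>R$. This covers signed weights, time-varying weights, memory, and messages of any size.

\begin{theorem}[Linear gossip loses the square root]
\label{thm:linear}
Let $2<p<\infty$ and $q\in\{p,p'\}$. Consider the hypercube $\{0,1\}^n$, $n\ge2$, whose lazy random walk has gap $\gamma=1/n$. Suppose that a linear $R$-round protocol satisfies $M^{-1}\sum_i\|y_i-\bar v\|_{S_q}\le1/8$ for all inputs in the Schatten-$q$ unit ball of $\R^{M\times M}$. Then
\[
R\ge c_p\,\gamma^{-\theta_p},\qquad
\theta_p:=\frac{\pi}{2\pi-2\arcsin(1-2/p)}>\frac12,
\]
where $c_p>0$ depends only on $p$.
\end{theorem}

We have $\theta_4=3/5$, and $\theta_p\to1$ as $p\to\infty$. LCG at level two solves the same task in $\mathcal O(p\gamma^{-1/2})$ rounds. So although the mean is linear in the data, the fastest protocols that approximate it in these norms are nonlinear.

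\subsection{Matching Lower Bounds}
For a $T$-round algorithm, call the norm \emph{$b$-wide} if it has $b$ channels of width at least $C_0T^2\log(2MKT)$, where $C_0$ is a universal constant. By Section~\ref{subsec:channels}, the Schatten-$p$ norm is $\min\{r,\lfloor2^p\rfloor\}$-wide once there are enough columns.

\subsubsection{Static networks}

\begin{theorem}[Bounds on every graph]
\label{thm:every}
On every connected graph, the following statements hold.
\begin{enumerate}
\item[(a)] For every norm, some algorithm succeeds in $\mathcal O(D+\bar d\,T_0)$ rounds with one model-sized vector per message.
\item[(b)] If a $T$-round algorithm succeeds for a $b$-wide norm, then
\[
T=\Omega\Big(D+\bar d\,\min\Big\{1,\frac{\log2b}{\log M}\Big\}\,T_0\Big).
\]
\end{enumerate}
\end{theorem}

For the spectral norm with $r\ge M^\delta$ and enough columns, the complexity is therefore $\Theta(D+\bar d\,T_0)$ on every graph, with constants depending only on $\delta>0$. On the hypercube, $\bar d=1/(2\gamma)$, so no square-root acceleration is possible for this norm. Applying part~(b) to subdivided expanders shows that Theorem~\ref{thm:dl} is sharp for every $p$ and $r$.

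\begin{corollary}[The price of geometry]
\label{cor:price}
There is a universal $c_1>0$ with the following property. For every $\gamma\in(0,c_1]$ there are arbitrarily large networks, of maximum degree three and spectral gap at least $\gamma$, on which every successful algorithm for the Schatten-$p$ norm needs
\[
\Omega\Big(D+\frac{\min\{p,\log2r,\log M\}}{\sqrt\gamma}\cdot\frac{L\Delta_F}{\epsilon^2}\Big)\quad\text{rounds.}
\]
This holds for all $2\le p\le\infty$ and $r\ge1$, provided there are enough columns.
\end{corollary}

\subsubsection{Time-varying networks and finite-time consensus}
Now let the messages of round $t$ follow a prescribed directed graph $G^t$. The FTC condition of~\cite{nbclt} with horizon $\tau$ says that any $\tau$ consecutive mixing matrices multiply to $J$.

\begin{theorem}[Optimality of FTC]
\label{thm:ftc}
If a schedule permits exact averaging once every $\tau$ rounds, then $\mathcal O(\tau T_0)$ rounds suffice for every norm. Conversely, suppose that each node hears from at most $\kappa$ others per round, where $1\le\kappa<M$. Then every successful algorithm for a $\lfloor M/2\rfloor$-wide norm needs $\Omega(T_0\log_{\kappa+1}M)$ rounds.
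\end{theorem}

The base-$(\kappa+1)$ graphs of~\cite{takezawa} average exactly in $\mathcal O(\log_{\kappa+1}M)$ rounds. One-peer exponential graphs~\cite{ying} do so for $\kappa=1$ when $M$ is a power of two. These schedules are thus optimal, up to constants, for the spectral norm on large matrices. In the Euclidean norm, Theorem~\ref{thm:dl} needs only $\mathcal O(\log M+T_0)$ rounds on a static cubic expander.

\section*{AI Use Statement}
An AI system wrote this manuscript, including its proofs. The proofs have not been formally verified or refereed.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{awerbuch} B. Awerbuch and D. Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
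\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{daher} M. Daher. Hom\'eomorphismes uniformes entre les sph\`eres unit\'e des espaces d'interpolation. \emph{Canad. Math. Bull.}, 1995.
\bibitem{delaat} T. de Laat and M. de la Salle. Banach space actions and $L^2$-spectral gap. \emph{Anal. PDE}, 2021.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{eskenazis} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{demuon} C. He, S. Ren, J. Mao, and E. G. Larsson. DeMuon: A decentralized Muon for matrix optimization over graphs. arXiv:2510.01377.
\bibitem{hlw} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 2006.
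\bibitem{muon} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{lian} X. Lian et al. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{liskevich} V. Liskevich and M. Perel'muter. Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 1995.
\bibitem{ludesa} Y. Lu and C. De Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem{matousek} J. Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.}, 1997.
\bibitem{naor} A. Naor. An average John theorem. \emph{Geom. Topol.}, 2021.
\bibitem{nbclt} L. Pan, S. Yang, and J. Yang. NBCLT: Parameter-agnostic norm-ball clipped local training. arXiv:2610.17913.
\bibitem{scion} T. Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
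\bibitem{smola} A. Smola, A. Gretton, L. Song, and B. Sch\"olkopf. A Hilbert space embedding for distributions. \emph{ALT}, 2007.
\bibitem{sunhong} H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{szego} G. Szeg\H{o}. \"Uber einen Satz von A. Markoff. \emph{Math. Z.}, 1925.
\bibitem{takezawa} Y. Takezawa et al. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. \emph{NeurIPS}, 2023.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.
\bibitem{relay} T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. \emph{NeurIPS}, 2021.
\bibitem{ying} B. Ying et al. Exponential graph is provably efficient for decentralized deep training. \emph{NeurIPS}, 2021.
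\bibitem{yuan} K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. \emph{NeurIPS}, 2022.
\bibitem{suda} H. Zhang, B. Kong, J. Geng, and Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980.
\bibitem{zhanglin} J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Upper-bound analysis}

\subsection{Auxiliary lemmas}

\begin{lemma}[Continuation from finitely many points]
\label{lem:continue}
Let $2\le p<\infty$ and $q\in\{p,p'\}$. Let $h$ be holomorphic on the strip $0<\operatorname{Re}s<1$, with $|h|\le2$. If $|h(s_j)|\le\delta$ at the points~\eqref{eq:nodes}, then
\[
|h(1/q)|\le2^{1-\nu/(2p)}+17^\nu\delta.
\]
\end{lemma}
\begin{proof}
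The map $\zeta=\tan(\frac\pi2(s-\frac12))$ sends the strip conformally onto the unit disc. Regard $h$ as a function of $\zeta$. The point $s_j$ becomes $\zeta_j=\ii j/(2\nu)$. The point $1/q$ becomes a real number $a$ with $|a|=(1-t)/(1+t)$, where $t=\tan\frac{\pi}{2p}\le1$. Hence $1-a^2=4t/(1+t)^2\ge t\ge\pi/(2p)$.

Let $g$ be the Lagrange polynomial interpolating $h$ at $\zeta_1,\dots,\zeta_\nu$. On the disc, $|\zeta-\zeta_j|\le3/2$, so
\[
|g|\le\delta\sum_{j=1}^\nu\frac{(3\nu)^{\nu-1}}{(j-1)!\,(\nu-j)!}
=\delta\,\frac{6^{\nu-1}\nu^\nu}{\nu!}\le\frac{17^\nu\delta}{2}.
\]
Put $B_j(\zeta)=(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$. Then
\[
1-|B_j(a)|^2=\frac{(1-a^2)(1-|\zeta_j|^2)}{1+a^2|\zeta_j|^2}\ge\frac35(1-a^2)\ge\frac{3\pi}{10p},
\]
which gives $|B_j(a)|\le2^{-1/(2p)}$. The function $h-g$ vanishes at each $\zeta_j$. Applying the maximum principle to $(h-g)/\prod_jB_j$ yields
\[
|h(a)-g(a)|\le2^{-\nu/(2p)}\big(2+17^\nu\delta/2\big).
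\]
Adding the bound on $|g(a)|$ completes the proof.
\end{proof}

\begin{lemma}[The mean lift determines the mean]
\label{lem:stable}
For all $(y,Y),(y',Y')\in\mathcal K$,
\[
\|y-y'\|_{S_q}\le2^{1-\nu/(2p)}+17^\nu\|Y-Y'\|_2.
\]
\end{lemma}
\begin{proof}
Write $(y-y',Y-Y')=\sum_l a_l(v_l,\Phi(v_l))$ as a finite sum with $\sum_l|a_l|\le2$ and $\|v_l\|_{S_q}\le1$. Choose $u$ with $\|u\|_{S_{q'}}=1$ and $\langle u,y-y'\rangle=\|y-y'\|_{S_q}$. If $u$ has compact SVD $U\Sigma V^\top$, set
\[
u_s:=U\Sigma^{q'(1-s)}V^\top,\qquad h(s):=\sum_la_l\operatorname{tr}\big(u_s^\top v_l[s]\big).
\]
The function $h$ is entire. For $x=\operatorname{Re}s\in(0,1)$, we have $\|v_l[s]\|_{S_{1/x}}\le1$ and $\|u_s\|_{S_{1/(1-x)}}=1$. H\"older's inequality for Schatten norms gives $|h(s)|\le2$. Since $\|u_{s_j}\|_2=1$, Cauchy--Schwarz gives $|h(s_j)|\le\|Y-Y'\|_2$. Finally, $v_l[1/q]=v_l$ and $u_{1/q}=u$, so $h(1/q)=\|y-y'\|_{S_q}$. Apply Lemma~\ref{lem:continue}.
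\end{proof}

The next lemma is the usual descent argument for norm-ball updates, as in~\cite{nbclt,scion,suda}.

\begin{lemma}[Clipped descent]
\label{lem:descent}
Let $z^0=0$ and $z^{t+1}=z^t+M^{-1}\sum_i\Proj(-\alpha m_i^t)$, with $\alpha=\bar\rho^2/(2L)$. Suppose that
\[
\E\,\avg\|m_i^t-\nabla F(z^t)\|_*\le AL\eta\qquad(0\le t<N).
\]
If $\eta=\epsilon/((4A+2)L)$ and $N\ge(8A+4)T_0$, then $N^{-1}\sum_{t<N}\E\|\nabla F(z^t)\|_*\le\epsilon$.
\end{lemma}
\begin{proof}
Let $\Delta=\Proj(-\alpha m)$ and $u\in\mathcal D$. Optimality of the projection gives
\[
\alpha\langle m,\Delta-u\rangle\le\langle\Delta,u-\Delta\rangle\le\|u\|_2^2/4\le\bar\rho^2\eta^2/4.
\]
Put $g=\nabla F(z^t)$ and choose $u$ with $\langle g,u\rangle=-\eta\|g\|_*$. Then
\[
\langle g,\Delta\rangle\le-\eta\|g\|_*+2\eta\|g-m\|_*+L\eta^2/2.
\]
Average over the nodes and use smoothness with $\|z^{t+1}-z^t\|\le\eta$:
\[
\E F(z^{t+1})\le\E F(z^t)-\eta\,\E\|\nabla F(z^t)\|_*+(2A+1)L\eta^2.
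\]
Telescoping bounds the average gradient norm by $\Delta_F/(\eta N)+(2A+1)L\eta\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lcg}}
\begin{proof}
Let $\bar\Phi=M^{-1}\sum_i\Phi(v_i)$, so that $(\bar v,\bar\Phi)\in\mathcal K$. Projection onto $\mathcal C$ does not increase the distance to $\bar\Phi$. Since $\|\Phi(v_i)\|_2\le\sqrt\nu$, inequality~\eqref{eq:cheb} gives
\[
\avg\|\hat Y_i-\bar\Phi\|_2\le\Big(\avg\|Y_i-\bar\Phi\|_2^2\Big)^{1/2}\le2^{1-6\nu}\sqrt\nu.
\]
Now use Lemma~\ref{lem:stable}, the bound $17^\nu\sqrt\nu\le32^\nu$, and $\nu\ge4p(k+1)$:
\[
\avg\|y_i-\bar v\|_{S_q}\le2^{1-\nu/(2p)}+2^{1-\nu}\le4^{-k}.
\]
Each $y_i$ is a convex combination of points in the unit ball, so it lies in that ball. The Chebyshev recurrence takes $R$ rounds and sends $\nu$ complex matrices at a time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dl}}
\label{app:dl}
\begin{proof}
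\textbf{Step 1: choice of averagers.}
For inputs in the unit ball of either $\|\cdot\|$ or $\|\cdot\|_*$, the mean error of $P_R$ in that norm is at most $\min\{\rho\bar\rho,\sqrt M\}\,\|P_R-J\|_{\rm op}$. The first factor follows from norm equivalence, and the second from bounding the $\ell_1$ norm of each row of $P_R-J$. Scaling an output radially back into the unit ball at most doubles its error, because $\bar v$ lies in that ball. By~\eqref{eq:cheb}, this gives level-$k$ averagers with $\mathcal O((k+\min\{\log(2\rho\bar\rho),\log M\})/\sqrt\gamma)$ rounds.

For Schatten norms, $\rho\bar\rho\le\sqrt r$, and we use LCG instead when $\Gamma=p$. In all cases, level $k$ costs $\mathcal O((k+1)\Gamma/\sqrt\gamma)$ rounds.

\textbf{Step 2: model error.}
The inputs to $\mathcal A_k$ at step $t$ lie in the unit ball and have mean $(z^t-z^{t^-})/a$, where $a=2^k\eta$. So the mean model error at $t$ exceeds the one at $t^-$ by at most $a4^{-k}=2^{-k}\eta$. The sequence $t,t^-,(t^-)^-,\dots,0$ deletes the nonzero binary digits of $t$ one at a time, and hence uses each level at most once. Therefore
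\begin{equation}
\label{eq:model}
\avg\|x_i^t-z^t\|\le2\eta.
\end{equation}
The outputs of $\mathcal A_k$ lie in the unit ball, so also $\|x_i^t-x_i^{t^-}\|\le a$ at every node.

\textbf{Step 3: tracker error.}
Put $\xi_i^t=c_i^t-\nabla f_i(x_i^t)$. The choice of $K$ gives $\E\|\xi_i^t\|_*^2\le\bar\rho^2\sigma^2/K\le(L\eta)^2$. Let $e_i=\|\xi_i^t\|_*+\|\xi_i^{t^-}\|_*$. By Step~2 and smoothness, $\|c_i^t-c_i^{t^-}\|_*\le La+e_i$. Radial scaling to radius $2La$ thus changes this increment by at most
\[
(e_i-La)_+\le\frac{e_i^2}{4La},
\]
whose expectation is at most $2^{-k}L\eta$. The averager adds mean error at most $2La\,4^{-k}=2^{1-k}L\eta$. Write $\bar c^t=M^{-1}\sum_ic_i^t$, so that $m_i^0=\bar c^0$. Summing over levels as before gives
\[
\E\,\avg\|m_i^t-\bar c^t\|_*\le6L\eta.
\]
By~\eqref{eq:model} and the noise bound, $\E\|\bar c^t-\nabla F(z^t)\|_*\le3L\eta$. Lemma~\ref{lem:descent} applies with $A=9$.

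\textbf{Step 4: cost.}
At most $N2^{-k}$ steps have level $k$, and $\sum_k(k+1)2^{-k}<\infty$. The loop therefore takes $\mathcal O(N\Gamma/\sqrt\gamma)$ rounds. The two exact averages take $\mathcal O(D)$ rounds. When LCG is used, each edge carries $\sum_kN2^{-k}\,\mathcal O(p^2(k+1)^2/\sqrt\gamma)=\mathcal O(p^2T_0/\sqrt\gamma)$ matrices.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:every} and~\ref{thm:ftc}}
\begin{proof}
For Theorem~\ref{thm:every}(a), we relay sums along a tree, as in~\cite{relay}. Choose a root $o$ whose distances $d_i=\dist(o,i)$ have mean at most $\bar d$, and take a breadth-first tree from $o$. Number the rounds from $-D$, and put $z^t=0$ for $t\le0$.

In round $t$, node $i$ holds $z^{t-d_i}$ and computes a batch gradient there. It forwards this model to its children. To its parent it sends the batch gradient plus the sums that its children sent in the previous round. At the end of round $t\ge0$, the root can form the mean $m^t$ of one batch gradient per node, where node $i$'s was computed at $z^{t-(2d_i-1)_+}$. It sets $z^{t+1}=z^t+\Proj(-\alpha m^t)$. Every step has norm at most $\eta$, so
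\[
\E\|m^t-\nabla F(z^t)\|_*\le(1+2\bar d)L\eta.
\]
Apply Lemma~\ref{lem:descent} with $m_i^t=m^t$ and $A=1+2\bar d\le4\bar d$, and send a uniformly random iterate to the output node.

For Theorem~\ref{thm:ftc}, all nodes keep the same model and average their batch gradients exactly before each step. Lemma~\ref{lem:descent} applies with $A=1$.
\end{proof}

\section{Lower-bound analysis}
We adapt the randomly oriented chain of Carmon et al.~\cite{carmon}, and split its odd and even links between distant nodes as in~\cite{arjevani,scaman}. The additional step is to place a separate chain in each channel of the norm. By~\eqref{eq:channels}, their gradients add.

\subsection{The chain}
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$, equals $1$ on $[1,\infty)$, and has $\psi'\le3$. Let $\phi(t)=\pi/2+\arctan t$. Given orthonormal $u_1,\dots,u_n\in\R^w$ and $y\in\R^w$, write $z_j=\langle u_j,y\rangle$ and $z_0=1$. Put $\varrho=64\sqrt n$ and $\chi(y)=1-\psi(\|y\|_2/(2\varrho))$. For $I\subseteq[n]$, define
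\[
g_I(y):=-\sum_{j\in I}\psi(z_{j-1})\phi(z_j),\qquad
H_I(y):=\chi(y)g_I(y)+\frac{\|y\|_2^2}{16}.
\]
We call the $j$th summand of $g_I$ \emph{link $j$}. Let $H=H_{\rm odd}+H_{\rm even}=\chi g_{[n]}+\|y\|_2^2/8$.

\begin{lemma}[Chain properties]
\label{lem:chain}
Each $H_I$ has an $\ell_0$-Lipschitz gradient in the Euclidean norm, for a universal $\ell_0$. Moreover, $H(0)-\inf H\le\pi n$, and $\|\nabla H(y)\|_2\ge1/4$ whenever $\|y\|_2\ge\varrho$ or $z_n<1$.
\end{lemma}
\begin{proof}
We have $-\pi n\le g_I\le0$, which gives the bound on the gap. Each partial derivative of $g_I$ in the variables $z_j$ has magnitude at most $1+3\pi$, so $\|\nabla g_I\|_2\le11\sqrt n$. In these variables, the Hessian of $g_I$ is tridiagonal with bounded entries. Also $\|\nabla\chi\|_2\le3/(2\varrho)$ and $\|\nabla^2\chi\|_{\rm op}=\mathcal O(\varrho^{-2})$. The product rule now bounds $\nabla^2H_I$ by a universal constant and gives $\|\nabla(\chi g_I)\|_2\le12\sqrt n$.

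If $\|y\|_2\ge\varrho$, then $\|\nabla H(y)\|_2\ge16\sqrt n-12\sqrt n\ge4$. Otherwise $\chi=1$ near $y$. Let $j$ be the first index with $z_j<1$. Since $\psi(z_{j-1})=1$, $\psi'\ge0$, and $\phi>0$,
\[
\langle u_j,\nabla H(y)\rangle\le-\frac1{1+z_j^2}+\frac{z_j}4\le-\frac14.
\]
The last inequality follows by treating $z_j<-1$ and $|z_j|\le1$ separately.
\end{proof}

\subsection{From communication delays to error}
For disjoint node sets $A$ and $B$, give every node a counter, initially zero. At the start of a round, nodes of $A$ with even counters and nodes of $B$ with odd counters add one. At the end of the round, each node takes the maximum of its own counter and those of the nodes it hears from. Let $\Lambda(A,B)\le T$ be the largest counter after $T$ rounds. It is determined by $A$, $B$, and the communication graphs.

Odd values are created only in $A$, and positive even values only in $B$. So for $j\ge1$, the value $j+1$ can appear only after the value $j$ has traveled from one set to the other.

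\begin{lemma}[Parallel chains]
\label{lem:parallel}
Suppose that a $T$-round algorithm succeeds for a $b$-wide norm, on a static or time-varying network.
\begin{enumerate}
\item[(i)] Every node can reach the output node within the $T$ rounds.
\item[(ii)] Let $(A_c,B_c)$ be at most $b$ pairs of nonempty node sets, all mutually disjoint, with $|A_c|=|B_c|=\mu_cM$. Then, for a universal $C_1$,
\[
V:=\sum_c\frac{\mu_c}{\Lambda(A_c,B_c)+1}\le\frac{C_1}{T_0}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose node $j$ cannot reach the output node. Fix $a$ with $\|a\|_*=1$. Give each node the function $\frac L2\langle a,x\rangle^2$, and add $\pm M\sqrt{2L\Delta_F}\langle a,x\rangle$ at node $j$. Both instances are admissible and give the same output distribution. Their global gradients differ by $2\sqrt{2L\Delta_F}>2\epsilon$ at every point, so the algorithm fails on one of them.

(ii) \textbf{Step 1: the instance.}
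For pair $c$, take a chain $H^c$ of length $n_c=\Lambda(A_c,B_c)+1\le T+1$, with radius $\varrho_c=64\sqrt{n_c}$. Choose $n_c$ disjoint blocks of $w_0=\lfloor w/(T+1)\rfloor$ coordinates in $\R^w$. Let $u_{c,j}$ be a uniformly random unit vector in block $j$, independently over $c$ and $j$. Put $s=\sqrt{\ell_0\Delta_F/(\pi LV)}$ and $s_c=s/n_c$. Define
\[
f_i(x)=\frac{Ls_c^2}{\ell_0}H^c_{\rm odd}\Big(\frac{Q_cx}{s_c}\Big)\quad(i\in A_c),\qquad
f_i(x)=\frac{Ls_c^2}{\ell_0}H^c_{\rm even}\Big(\frac{Q_cx}{s_c}\Big)\quad(i\in B_c),
\]
and let $f_i=0$ at the other nodes. By~\eqref{eq:channels} and Lemma~\ref{lem:chain}, each $f_i$ is $L$-smooth, and
\[
F(0)-\inf F\le\frac{\pi L}{\ell_0}\sum_c\mu_cs_c^2n_c=\frac{\pi Ls^2V}{\ell_0}=\Delta_F.
\]

\textbf{Step 2: a truncated run.}
Let $\lambda_c(i)$ denote the current counter of node $i$ for pair $c$. Run the algorithm with the same random seed, but answer each query of $i\in A_c\cup B_c$ after deleting the links with index above $\lambda_c(i)$. By induction, the history of any node $i$ in this run is a function of the seed and of the vectors $u_{c,j}$ with $j\le\lambda_c(i)$, over all $c$.

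Call a query or output $x$ of node $i$ \emph{lucky} if, for some $c$ and some $j>\lambda_c(i)$, the point $y=Q_cx/s_c$ satisfies $\|y\|_2\le2\varrho_c$ and $\langle u_{c,j},y\rangle\ge1/2$. The counters are deterministic, so $u_{c,j}$ is independent of $x$. A uniform unit vector $u\in\R^{w_0}$ satisfies $\Pr(\langle u,e\rangle\ge t)\le e^{-w_0t^2/2}$ for every unit vector $e$ and $t\ge0$~\cite{ball}. Each choice of point, $c$, and $j$ therefore has probability at most $\exp(-w_0/(32\varrho_c^2))$. There are at most $(MKT+1)M(T+1)$ choices, and $\varrho_c^2\le4096(T+1)$. If $C_0$ is large enough, no point is lucky with probability at least $1/2$.

\textbf{Step 3: comparison with the true run.}
Assume that no point is lucky. When $i\in A_c\cup B_c$ makes a query, $\lambda_c(i)$ has the same parity as the links of $i$. Each deleted link thus has index $j\ge\lambda_c(i)+2$. At the query point, either $\|y\|_2>2\varrho_c$ or $z_{j-1}<1/2$. In both cases the product of that link with $\chi$ vanishes in a neighborhood. The truncated answers are therefore correct, and the two runs coincide.

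Since $n_c$ exceeds every counter of pair $c$, the output satisfies $\|y\|_2>2\varrho_c$ or $z_{n_c}<1/2$ in every channel. Lemma~\ref{lem:chain} and~\eqref{eq:channels} give
\[
\|\nabla F(\hat x)\|_*\ge\frac{L}{8\ell_0}\sum_c\mu_cs_c=\frac18\sqrt{\frac{L\Delta_FV}{\pi\ell_0}}.
\]
Averaging over the instance and the seed gives $\epsilon\ge\frac1{16}\sqrt{L\Delta_FV/(\pi\ell_0)}$. This is (ii) with $C_1=256\pi\ell_0$.
\end{proof}

\subsection{Separated pairs in an arbitrary graph}

\begin{lemma}[Separation]
\label{lem:separate}
Let $\beta=\min\{1,\log(2b)/\log M\}$. Every connected graph has pairs as in Lemma~\ref{lem:parallel}(ii) with
\[
\sum_c\mu_c\dist(A_c,B_c)\ge\beta\bar d/256.
\]
\end{lemma}
\begin{proof}
Put $R=\bar d/8$, and let $\mathbb B(v,t)$ be the closed ball of real radius $t$ about $v$.

\textbf{Case 1: some ball $\mathbb B(o,R)$ has at least $M/2$ nodes.}
The triangle inequality gives $M^{-1}\sum_i\dist(o,i)\ge4R$. The nodes with $\dist(o,i)>2R$ contribute at least $2R$ to this mean. Split these nodes into at most $2\log M$ nonempty classes $B_j$ according to $2^j\le\dist(o,i)<2^{j+1}$. They number at most $M/2$, so there are disjoint sets $A_j\subseteq\mathbb B(o,R)$ with $|A_j|=|B_j|$.

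For $i\in B_j$ and $a\in A_j$, we have $\dist(i,a)\ge\dist(o,i)/2\ge2^{j-1}$. Hence $|B_j|\dist(A_j,B_j)\ge\frac14\sum_{i\in B_j}\dist(o,i)$, and the pairs together contribute at least $R/2$. Keep the $b$ largest contributions. Since $b\ge\log2b$, they sum to at least $\beta R/4$.

\textbf{Case 2: every ball of radius $R$ has fewer than $M/2$ nodes.}
Put $k=\lceil1/\beta\rceil$, $s=R/(2k)$, and $m=M/(8b)$. Then $(2b)^k\ge M$. We claim that every node set $U$ with $|U|\ge3M/4$ contains two sets of size $\lceil m\rceil$ at distance greater than $s$.

We use region growing~\cite{awerbuch}. Start with $U'=U$. While $U'$ is nonempty, pick $v\in U'$ and the least $j\ge0$ with
\[
|\mathbb B(v,(j+1)s)\cap U'|\le2b\,|\mathbb B(v,js)\cap U'|.
\]
We have $j<k$, because $(2b)^k\ge M$. Record $\mathbb B(v,js)\cap U'$ as a cluster, and delete $\mathbb B(v,(j+1)s)$ from $U'$. Distinct clusters are more than $s$ apart, each lies within $R/2$ of its center, and their total size is at least $|U|/(2b)\ge3m$.

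If every cluster has fewer than $m$ nodes, collect clusters until their union has at least $m$ nodes. That union has fewer than $2m$ nodes, so the other clusters also contain at least $m$. If some cluster, centered at $v$, has at least $m$ nodes, pair it with $U\setminus\mathbb B(v,R)$. The latter set has more than $M/4\ge m$ nodes and is more than $R/2\ge s$ away. Trimming both sets proves the claim.

Apply the claim repeatedly to the unused nodes, until there are $b$ pairs or more than $M/4$ nodes have been used. In either case $\sum_c\mu_c\ge1/8$. The total contribution is at least $s/8\ge\beta R/32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}(b)}
\begin{proof}
Lemma~\ref{lem:parallel}(i) gives $T\ge D/2$. Take the pairs of Lemma~\ref{lem:separate}, and put $d_c=\dist(A_c,B_c)\le2T$. Successive positive counter values first appear at least $d_c$ rounds apart. Hence $\Lambda(A_c,B_c)+1\le T/d_c+2\le5T/d_c$. Lemma~\ref{lem:parallel}(ii) now gives
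\[
\frac{C_1}{T_0}\ge\frac1{5T}\sum_c\mu_cd_c\ge\frac{\beta\bar d}{1280\,T}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:price}}
\begin{proof}
There are arbitrarily large cubic graphs whose second smallest Laplacian eigenvalue is at least a universal $c_0>0$~\cite{hlw}. Take one with $n\ge\max\{\ell,48^2\}$ vertices, and replace each edge by a path of $\ell$ edges. The new graph has $n\ell\le M\le2n\ell$ nodes.

\textbf{Step 1: spectral gap.}
Let $f$ be a real function on the new graph. Let $\mathcal E_e$ be the sum of its squared increments along path $e$, and put $\mathcal E=\sum_e\mathcal E_e$. Any two values of $f$ on path $e$ have squared difference at most $\ell\mathcal E_e$. If $a$ is the mean of $f$ over the original vertices, their squared deviations from $a$ thus sum to at most $\ell\mathcal E/c_0$. Compare each new node with one endpoint of its path. Each original vertex accounts for at most $3\ell$ nodes, including itself, so
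\[
\sum_i(f(i)-a)^2\le(2+6/c_0)\,\ell^2\mathcal E.
\]
Let $\mathcal L$ be the Laplacian of the new graph. Then $W=I-\mathcal L/6$ is a positive semidefinite mixing matrix with gap at least $c_1/\ell^2$, where $c_1=1/(12+36/c_0)$. Choose $\ell=\lfloor\sqrt{c_1/\gamma}\rfloor$.

\textbf{Step 2: mean distance.}
A ball of radius $j\ell$ lies within $(j+1)\ell$ of an original vertex, so it has at most $12\cdot2^j\ell$ nodes. For $j=\lfloor\log(n/24)\rfloor$, this is at most $M/2$. Since $M\le2n^2$, we get $\bar d\ge j\ell/2=\Omega(\log M/\sqrt\gamma)$. Apply Theorem~\ref{thm:every}(b) with $b=\min\{r,\lfloor2^p\rfloor\}$.
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:ftc}}
\begin{proof}
Match the nodes into $\lfloor M/2\rfloor$ pairs of singletons, so that $\sum_c\mu_c\ge1/3$. Put $\ell=\lfloor\frac12\log_{\kappa+1}M\rfloor$. If $\ell=0$, then $\Lambda\le T$ gives $V\ge1/(6T)$, and Lemma~\ref{lem:parallel}(ii) suffices.

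Otherwise, choose the matching uniformly at random and divide time into windows of $\ell$ rounds. Within one window, a node can be reached from at most $(\kappa+1)^\ell\le\sqrt M$ nodes. So with probability at least $1-4/\sqrt M$, neither member of a given pair reaches the other in that window. In this case the largest counter of the pair rises by at most one. In any case it rises by at most $\ell\le\sqrt M$. Hence $\E\Lambda\le5\lceil T/\ell\rceil$.

Lemma~\ref{lem:parallel}(i) gives $(\kappa+1)^T\ge M$, so $T\ge\ell$. Some matching therefore has mean value of $\Lambda+1$ at most $11T/\ell$. Jensen's inequality gives $V\ge\ell/(33T)$, and Lemma~\ref{lem:parallel}(ii) yields $T=\Omega(\ell T_0)$.
\end{proof}

\section{Linear-gossip analysis}
Put $\omega=\arcsin(1-2/p)$, so that $\theta_p=\pi/(2\pi-2\omega)$. This angle is familiar from the $L_p$ analyticity of Markov semigroups~\cite{liskevich}. Conformal maps of lens domains were used on the hypercube by Eskenazis and Ivanisvili~\cite{eskenazis}, who bound functions of low Fourier degree. Here the constraint is on the range of an operator. Step~4 is a form of Szeg\H{o}'s Markov inequality at a corner~\cite{szego}.

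\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Step 1: scalar weights.}
Conjugate all the $P_{ij}$ by an isometry $v\mapsto O_1vO_2$, and average over independent Haar orthogonal matrices $O_1,O_2$. By convexity, the error guarantee is preserved. The averaged maps commute with every such isometry, so they are scalars. We may thus assume $P_{ij}\in\R$.

We use only diagonal inputs, identified with vectors in $\ell_q$. Treating real and imaginary parts separately shows that the mean error is at most $1/4$ for complex inputs of norm at most one.

\textbf{Step 2: reduction to polynomial approximation.}
For $t>0$ and $\varphi\in\R$, define
\[
u=\frac{(e^{t/q+\ii\varphi/2},\,e^{-t/q-\ii\varphi/2})}{(2\cosh t)^{1/q}},\qquad
u^*=\frac{(e^{t/q'-\ii\varphi/2},\,e^{-t/q'+\ii\varphi/2})}{(2\cosh t)^{1/q'}}.
\]
These are unit vectors in $\ell_q$ and $\ell_{q'}$. Let $X$ swap the two coordinates. For the bilinear dot product,
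\[
u^*\cdot u=1,\qquad u^*\cdot Xu=\zeta:=\frac{\cosh((1-2/q)t-\ii\varphi)}{\cosh t}.
\]
For a node $i\in\{0,1\}^n$, put $v_i=\bigotimes_{l=1}^nX^{i_l}u$ and $v_i^*=\bigotimes_{l=1}^nX^{i_l}u^*$. These are again unit vectors, and $v_i^*\cdot v_j=\zeta^{\dist(i,j)}$. Pair the error at node $i$ with $v_i^*$ and average over $i$. This gives
\begin{equation}
\label{eq:approx}
\Big|\Xi(\zeta)-\Big(\frac{1+\zeta}2\Big)^n\Big|\le\frac14,\qquad
\Xi(\zeta):=\frac1M\sum_{i,j}P_{ij}\zeta^{\dist(i,j)},\qquad\deg\Xi\le R.
\end{equation}
As $\varphi$ varies, $\zeta$ traces the centered ellipse with semiaxes
\[
A_t=\frac{\cosh(t\sin\omega)}{\cosh t},\qquad B_t=\frac{\sinh(t\sin\omega)}{\cosh t}.
\]
Let $\mathcal U$ be the closure of the union of these filled ellipses. It contains $[-1,1]$ and lies in the closed unit disc. By the maximum principle, \eqref{eq:approx} holds on $\mathcal U$, so $|\Xi|\le5/4$ there. Evaluating~\eqref{eq:approx} at $1$ and $1-4/n$ also gives
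\begin{equation}
\label{eq:drop}
|\Xi(1)-\Xi(1-4/n)|\ge\tfrac12-e^{-2}>\tfrac13.
\end{equation}
In particular, $R\ge1$.

\textbf{Step 3: $\mathcal U$ contains a lens.}
Constants in this step may depend on $p$. Write $\zeta=1-x+\ii y$ with $x>0$ small, and take $t^2=x/\cos^2\omega$. Taylor expansion gives
\[
\frac{(1-x)^2}{A_t^2}+\frac{y^2}{B_t^2}
=1-x+\mathcal O(x^2)+\frac{y^2\,(1+\mathcal O(x))}{x\tan^2\omega}.
\]
Hence there are $C,x_0>0$ such that $\zeta\in\mathcal U$ whenever $0\le x\le x_0$ and $|y|\le x\tan\omega-Cx^2$.

Consider the lens with vertices $1-2a$ and $1$, bounded by two circular arcs that meet the real axis at angle $\omega$. The arcs have curvature $\sin\omega/a$, so the lens satisfies $|y|\le x\tan\omega-x^2\sin\omega/(2a)$. For a sufficiently small $a=a(p)>0$, it lies in $\mathcal U$.

\textbf{Step 4: growth near the corner.}
Using the principal branch, define
\[
h(\zeta)=\Big(\frac{\zeta-1}{\zeta-1+2a}\Big)^{\theta_p},\qquad\Psi=\frac{1+h}{1-h}.
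\]
The fraction inside $h$ maps the exterior of the lens, including infinity, onto the sector $|\arg|<\pi-\omega$. Thus $h$ maps it onto the right half-plane, and $\Psi$ maps it onto the exterior of the unit disc, with a simple pole at infinity. The maximum principle applied to $\Xi/\Psi^R$ gives $|\Xi|\le\frac54|\Psi|^R$ outside the lens.

Put $\delta=a(2R)^{-1/\theta_p}\le a$. At exterior points with $|\zeta-1|\le\delta$, we have $|h|\le1/(2R)$, and so $|\Psi|^R\le(\frac{2R+1}{2R-1})^R\le3$. Therefore $|\Xi-\Xi(1)|\le5$ on the whole disc $|\zeta-1|\le\delta$. Schwarz's lemma gives $|\Xi(\zeta)-\Xi(1)|\le5|\zeta-1|/\delta$ on that disc.

By~\eqref{eq:drop}, either $4/n>\delta$ or $20/(n\delta)>1/3$. In both cases $\delta<60/n$, which means $R>\frac12(an/60)^{\theta_p}$.
\end{proof}

\section{Limitations}
\paragraph{Computation and tuning.}
The results count communication, and we report no experiments. The clipping and read-out steps of LCG are finite-dimensional convex problems, but we prove no running-time or finite-precision bound for them. LCG-DL uses $L$ and $\gamma$, so it does not share the problem-parameter-free property of NBCLT.

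\paragraph{Scope of the lower bounds.}
The optimization lower bounds need a number of columns that grows polynomially with the horizon. Each norm is compared with its own server benchmark, so the results do not say which norm suits a given objective. When $b=M^{o(1)}$, Theorem~\ref{thm:every} determines the complexity of an individual graph only up to a factor $\log M/\log2b$. Theorem~\ref{thm:linear} concerns the averaging task and uses matrices of rank $2^n$; it does not cover every optimizer that communicates linearly. Update geometries with $p<2$ remain open.

\end{document}
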